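# Counting Conditions and Hardness for Finite Completability of Low-rank Three-View Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the completion of a generic real matrix $\mathbf U=[\mathbf U_1|\mathbf U_2|\mathbf U_3]$, given the ranks $r_1,r_2,r_3$ of its views and its total rank $r$, when every column of view $i$ has $r_i$ or $r_i+1$ samples. In this regime we prove a dichotomy over all rank vectors. Suppose that $0<r_i<r$ for all $i$, that $r_1+r_2+r_3<2r$, and that $\sum_{i<j}\max\{r_i+r_j-r,0\}\ge2$. Then deciding finite completability is polynomial-time equivalent to Edmonds' problem of deciding whether a symbolic determinant is nonzero. It remains as hard under the promise that there is either one completion or infinitely many. For every other rank vector we give a necessary and sufficient counting condition that can be checked in deterministic polynomial time. For three views of equal rank $q$, the hard range is exactly $3q/2<r<2q$. Two views always fall on the counting side, where our condition corrects that of Ashraphijuo, Wang and Aggarwal.

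## I. Introduction

Multi-view data consist of several matrices whose rows are indexed by the same objects. When each view and their concatenation have low rank, samples from one view constrain the missing entries of the others. A basic question, independent of any completion algorithm, is whether the sample locations leave only finitely many completions of generic data.

For a single view, this question was related to rigidity theory in [2] and to algebraic matroids in [3]. It is solved for rank one [2] and rank two [4], and families of completable and dependent patterns in higher rank are given in [5], [6]. For patterns with $r+1$ samples per column, Pimentel-Alarcón, Boston and Nowak [7] stated a condition that compares the size of each set of columns with the number of rows that it meets. Gaps in the algebraic arguments of [7] are discussed in [5].

Ashraphijuo, Wang and Aggarwal [1] introduced the two-view problem, in which the ranks of both views and of the whole matrix are prescribed. They split a basis into shared and private parts and proposed a counting condition for finite completability. We ask how far a result of this kind can be extended. We allow at most one sample per column beyond the rank of its view. One view is easy in this regime, so any difficulty comes from the interaction between views. We address the following problems.

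- **Problem (i):** For which ranks, with up to three views, does an efficiently checkable counting condition decide finite completability?
- **Problem (ii):** For the remaining ranks, how hard are finite and unique completability?
- **Problem (iii):** Can the failure of counting be exhibited without a complexity assumption?

Theorems 1 and 2 answer the first two problems. Every rank vector either has an explicit counting condition or is complete for *Edmonds' problem* [8]: given square integer matrices $\mathbf M_0,\dots,\mathbf M_N$, decide whether the determinant of
$$\mathbf M(\sigma)=\mathbf M_0+\sigma_1\mathbf M_1+\dots+\sigma_N\mathbf M_N$$
is a nonzero polynomial in the commuting variables $\sigma_k$. This problem contains identity testing for arithmetic formulas. It has a randomized polynomial-time algorithm, and finding a deterministic one is a long-standing open problem (see [10]). Hardness already occurs at total rank four. For Problem (iii), Proposition 1 gives a pattern that changes from infinitely to uniquely completable when all ranks and row counts are doubled.

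Our counting conditions use two theorems of Lovász [9], whose algorithmic form is treated by Raz and Wigderson [10]. Tanigawa [11] combined the same two theorems for body-rod-bar frameworks. The one-subspace case of Lemma 2 is known from Whiteley's scene analysis [12], and related results appear in [13], [14]. The lower bound follows von Staudt's classical idea of doing arithmetic with points and lines. The obstacle is that the data, and hence the directions of our lines, are generic and cannot be chosen. We overcome it with configurations in which the generic parameters cancel.

Section II states the problem and gives a counterexample to the condition in [1]. Section III derives the counting conditions, and Section IV proves the lower bound. Section V compares the two regimes, and Section VI concludes.

## II. Problem Statement and a Motivating Example

Fix a *rank vector* $(r_1,r_2,r_3;r)$ with $\max_i r_i\le r\le r_1+r_2+r_3$. Let $\mathbf U_i\in\mathbb R^{n\times m_i}$ have rank $r_i$, and let $\mathbf U=[\mathbf U_1|\mathbf U_2|\mathbf U_3]$ have rank $r$. The model of [1] is the case $r_3=m_3=0$. A *completion* is a real matrix with the same four ranks that agrees with $\mathbf U$ on the sampling pattern $\mathbf\Omega$.

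Let $S_i$ be the column space of $\mathbf U_i$, and let $S=S_1+S_2+S_3$. "Generic" means outside a set of measure zero. For $\mathbf U$, we choose $S$ uniformly, each $S_i\subseteq S$ uniformly, and the columns of $\mathbf U_i$ with a density on $S_i$. A pattern is finitely, infinitely or uniquely completable if generic $\mathbf U$ has the corresponding number of completions.

**Assumption 1:** Every column of $\mathbf U_i$ has $r_i$ or $r_i+1$ sampled entries.

Write $x^+=\max\{x,0\}$ and define
$$\delta=r_1+r_2+r_3-r,\qquad w_{ij}=(r_i+r_j-r)^+,\qquad w_{123}=(\delta-r)^+,$$
$$w=w_{12}+w_{13}+w_{23},\qquad \nu=\delta-w+w_{123}.$$
Generically, $w_{ij}=\dim(S_i\cap S_j)$ and $w_{123}=\dim(S_1\cap S_2\cap S_3)$.

**Definition 1.** A rank vector is *hard* if $\nu\ge1$ and $w\ge2$.

This is the condition in the abstract. Indeed, $w_{jk}=(\delta-r_i)^+$ for $\{i,j,k\}=\{1,2,3\}$. If $\delta>r$, this gives $\nu=0$. Otherwise $w_{123}=0$ and
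$$\nu=\min_{K\subseteq\{1,2,3\}}\Big(\delta-\sum_{i\in K}(\delta-r_i)\Big)=\min_i\min\{\delta,\ r_i,\ r-r_i,\ r-\delta\}.$$

The following example shows that the two-view case must be revisited first.

**Example 1.** Let $n=3$, $r_1=1$ and $r_2=r=2$, with no third view, and sample
$$\left[\begin{array}{c|ccc}\times&\times&\times&\times\\ -&\times&\times&\times\\ -&\times&\times&\times\end{array}\right].$$
The constraint matrix of [1] consists of three all-one columns. Theorem 2 of [1] asks for three constraint columns such that every subset has size at most $(g_2-2)^++(g-1)^+$. Here $g$ and $g_2$ count the rows met by the subset and by its second-view part. The bound equals $3$ for every nonempty subset, so that theorem predicts finite completability. However, the first column can be any vector in the plane $S_2$ with the prescribed first entry. There are infinitely many completions.

## III. Finite Completability by Counting

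Section III-A reduces finite completability to two dimension functions. Section III-B computes them whenever the rank vector is not hard. We use the following known facts.

- **Fact 1** ([9]; see [10, Theorem 1.7]). Let $\Lambda_e$, $e\in E$, be finitely many subspaces of a real vector space. Generic vectors, one from each $\Lambda_e$, have rank
$$\min_{F\subseteq E}\Big(\dim\sum_{e\in F}\Lambda_e+|E\setminus F|\Big).$$
- **Fact 2** (Dilworth truncation; [9], [10, Sections 5–7]). Let $G_e$, $e\in F$, be subspaces of dimension greater than $c$, and let $H$ be a generic subspace of codimension $c$. Then
$$\dim\sum_{e\in F}(G_e\cap H)=\min_{\Pi}\sum_{F'\in\Pi}\Big(\dim\sum_{e\in F'}G_e-c\Big),$$
where $\Pi$ ranges over the partitions of $F$ into nonempty parts.
- **Fact 3** ([15, Chapters 45 and 48]). Given an evaluation oracle for an integer-valued submodular function $f$, both $\min_F f(F)$ and $\min_\Pi\sum_{F'\in\Pi}f(F')$ can be computed in deterministic polynomial time.

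### A. Geometry of the Basis

By the classification of triples of subspaces [16], $S$ has a basis
$$\mathbf V=\big[(\mathbf V_I)_{\emptyset\ne I\subseteq\{1,2,3\}}\,\big|\,\mathbf P\,\big|\,\mathbf Q\big]$$
with the following property. The matrices $\mathbf P$ and $\mathbf Q$ have the same size, and $S_i$ is spanned by the $\mathbf V_I$ with $i\in I$ together with $\mathbf P$, $\mathbf Q$ or $\mathbf P+\mathbf Q$, for $i=1,2,3$ respectively.

Let $b_I$ be the number of columns of $\mathbf V_I$. The generic dimensions of sums and intersections give
$$b_{123}=w_{123},\qquad b_{ij}=w_{ij}-w_{123},\qquad b_i=(r-r_j-r_k)^+.$$
Hence $\mathbf P$ has $\delta-\sum_I(|I|-1)b_I=\nu$ columns. The $\mathbf V_I$ generalize the shared and private parts in [1]. The pair $\mathbf P,\mathbf Q$ has no two-view counterpart.

We can therefore write $\mathbf U_i=\mathbf V\mathbf L_i\mathbf T_i$, where $\mathbf L_i\in\{0,1\}^{r\times r_i}$ is fixed and $\mathbf T_i\in\mathbb R^{r_i\times m_i}$. The group $GL_n\times\prod_iGL_{m_i}$ acts transitively on the full-rank parameters and on their image. The parametrization is thus a submersion onto the data with generic intersection dimensions, and we may take $\mathbf V$ and the $\mathbf T_i$ to be generic. In particular, a vector in $S_i$ is determined by any $r_i$ entries, and a vector in $S$ by any $r$ entries.

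For subspaces $Z_i\subseteq\mathbb R^n$, define the *relation space*
$$R(Z)=\{(z_1,z_2,z_3)\in Z_1\times Z_2\times Z_3:\ z_1+z_2+z_3=0\}.$$
For the triple $(S_1,S_2,S_3)$ we write $R(S)$, which has dimension $\delta$.

Let $E$ be the set of columns with one more sample than the rank of their view. For $e\in E$ in view $i$, let $\omega_e$ be its set of sampled rows. Up to scale, there is a unique nonzero vector $a_e\perp S_i$ supported on $\omega_e$. Put
$$\iota_1(a)=(a,0),\qquad\iota_2(a)=(0,a),\qquad\iota_3(a)=(a,a).$$
For $F\subseteq E$, let $F_I$ be its part in the views $I$, and define
$$\alpha(F)=\operatorname{rank}\{a_e:e\in F\},\qquad \beta(F)=\operatorname{rank}\{\iota_i(a_e):e\in F_i,\ i=1,2,3\}.$$
Finally, let $s_I=\dim\bigcap_{i\in I}S_i$ and
$$D=\sum_Ib_I(n-s_I)+\nu(2n-\delta).$$

**Lemma 1.** *Under Assumption 1, $\mathbf\Omega$ is finitely completable if*
$$\sum_Ib_I\,\alpha(F_I)+\nu\,\beta(F)+|E\setminus F|\ \ge\ D\qquad\text{for all }F\subseteq E,\tag{1}$$
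*and it is infinitely completable otherwise.*

*Proof.* We use the Jacobian criterion, as in [3]. Generic triples are dense among all triples spanning $S$. Hence all matrices with the given ranks lie in the Zariski closure of the image of our parametrization, which is irreducible. If no nonzero tangent vector at generic $\mathbf U$ vanishes on $\mathbf\Omega$, the sampling map is generically finite on this variety. Otherwise, the constant rank theorem gives a curve of real completions through $\mathbf U$.

A tangent vector has the form $\dot{\mathbf U}_i=\dot{\mathbf V}\mathbf L_i\mathbf T_i+\mathbf V\mathbf L_i\dot{\mathbf T}_i$. Given $\dot{\mathbf V}$, its vanishing at $r_i$ samples per column determines $\dot{\mathbf T}_i$. Each $e\in E$ imposes one further equation,
$$a_e^\top\dot{\mathbf V}\mathbf L_it_e=0,\tag{2}$$
where $t_e$ is the corresponding column of $\mathbf T_i$. Since $\mathbf T_i$ has full row rank, the resulting $\dot{\mathbf U}$ is zero exactly when the columns of $\dot{\mathbf V}\mathbf L_i$ lie in $S_i$ for all $i$.

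This last condition says that each column of $\dot{\mathbf V}_I$ lies in $\bigcap_{i\in I}S_i$, and that corresponding columns $p,q$ of $\dot{\mathbf P},\dot{\mathbf Q}$ satisfy $(p,q,-p-q)\in R(S)$. It defines a subspace of codimension $D$, on which all the forms (2) vanish. So finite completability means that these forms have rank $D$.

The form (2) is a generic member of the space $\Lambda_e$ obtained by letting $t_e$ vary. The common kernel of the $\Lambda_e$, $e\in F$, is given by $\alpha(F_I)$ independent conditions on each column of $\dot{\mathbf V}_I$ and $\beta(F)$ conditions on each pair $(p,q)$. Thus
$$\dim\sum_{e\in F}\Lambda_e=\sum_Ib_I\alpha(F_I)+\nu\beta(F),$$
and Fact 1 finishes the proof. ∎

### B. Independence of the Constraints

For a family $F$ of row sets, let $g(F)$ be the size of their union. Write $\mathbb R^\omega$ for the vectors supported on $\omega$.

**Lemma 2.** *Let $\mathbf W\in\mathbb R^{n\times c}$ be generic. For each $e\in F$, fix a subspace $L_e\subseteq\mathbb R^c$ and a row set $\omega_e$ with $|\omega_e|>\dim L_e$. Then*
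$$\dim\sum_{e\in F}\big(\mathbb R^{\omega_e}\cap(\mathbf WL_e)^\perp\big)=\min_\Pi\sum_{F'\in\Pi}\Big(g(F')-\dim\bigcap_{e\in F'}L_e\Big).\tag{3}$$

*Proof.* In $\mathbb R^n\oplus\mathbb R^c$, take $G_e=\mathbb R^{\omega_e}\oplus L_e^\perp$ and $H=\{(a,\mathbf W^\top a):a\in\mathbb R^n\}$. The subspace $H$ is generic of codimension $c$. Projection to $\mathbb R^n$ is injective on $H$ and maps $G_e\cap H$ onto the $e$-th summand in (3). Also,
$$\dim\sum_{e\in F'}G_e=g(F')+c-\dim\bigcap_{e\in F'}L_e.$$
Apply Fact 2. ∎

In particular, if $I(F')$ is the set of views that occur in $F'$, then
$$\alpha(F)=\min_\Pi\sum_{F'\in\Pi}\big(g(F')-s_{I(F')}\big).\tag{4}$$

It remains to compute $\beta$ when $\nu\ge1$ and $w\le1$. Relabel the views so that $w_{13}=w_{23}=0$. Deleting $\mathbf P$ and $\mathbf Q$ from the basis leaves
$$S_1^0=\operatorname{span}[\mathbf V_1|\mathbf V_{12}],\qquad S_2^0=\operatorname{span}[\mathbf V_2|\mathbf V_{12}],\qquad S_3^0=\operatorname{span}\mathbf V_3.$$
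Let $\alpha^0$ be the count on the right of (3), formed with the intersection dimensions of these subspaces. For a set $J$ of rows, define two families.

- $F_{12}^J$ is obtained from $F_{12}$ by replacing each row $j\notin J$ with a new row $j'$ in all columns of view 2.
- $F_3^J$ is $F_3$ together with, if $J\neq\emptyset$, one more member that has row set $J$ and the zero subspace.

**Lemma 3.** *If $\nu\ge1$, $w_{12}\le1$ and $w_{13}=w_{23}=0$, then*
$$\beta(F)=\min_\Pi\sum_{F'\in\Pi}\big(\gamma(F')-\nu\big),\qquad \gamma(F):=\min_J\big(\alpha^0(F_{12}^J)+\alpha^0(F_3^J)\big).\tag{5}$$
*Moreover, $\gamma$ is submodular, and the expression that defines it is submodular in $J$.*

*Proof.* For $e$ in view $i$, let $A_e=\mathbb R^{\omega_e}\cap(S_i^0)^\perp$ and $G_e=\iota_i(A_e)$. These spaces have dimension $\nu+1$ and do not depend on $\mathbf P,\mathbf Q$. The subspace
$$H=\{(a,a'):\mathbf P^\top a+\mathbf Q^\top a'=0\}$$
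is generic of codimension $\nu$, and $G_e\cap H$ is spanned by $\iota_i(a_e)$. By Fact 2, formula (5) and the submodularity of $\gamma$ follow once we show that $\gamma(F)=\dim\sum_{e\in F}G_e$.

Put $Z_i=(\sum_{e\in F_i}A_e)^\perp$, so that $\dim\sum_{e\in F}G_e=2n-\dim R(Z)$. Multiply row $j$ of $\mathbf V_3$ by a generic scalar $\tau_j$. This keeps the basis generic, rescales the coordinates of $Z_3$, and leaves $Z_1,Z_2$ unchanged. Hence $\dim R(Z)$ equals the dimension of the common kernel of the $n$ forms
$$z_1(j)+z_2(j)+\tau_jz_3(j)$$
on $Z_1\times Z_2\times Z_3$. Up to scale, the $j$-th form is generic in the span of $z_1(j)+z_2(j)$ and $z_3(j)$. Fact 1 gives
$$\dim R(Z)=\max_J\big(\dim K_J+\dim K'_J-n+|J|\big),\tag{6}$$
where
$$K_J=\{(z_1,z_2)\in Z_1\times Z_2:z_1+z_2=0\text{ on }J\},\qquad K'_J=\{z_3\in Z_3:z_3=0\text{ on }J\}.$$
The expression in (6) is a modular function minus the dimension of a sum of subspaces indexed by $J$, so it is supermodular.

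Lemma 2 gives $\dim K_J'=n-\alpha^0(F_3^J)$. To compute $\dim K_J$, glue $z_1$ and $-z_2$ along $J$. The result is a vector on $2n-|J|$ rows, subject to the constraints of $F_{12}^J$ for a basis whose rows outside $J$ have been duplicated.

Among the basis entries used by these constraints, only those of $\mathbf V_{12}$ occur twice. Since $\mathbf V_{12}$ has at most one column, multiplying each new row by a generic scalar makes all the used entries independent. This does not change the dimension. Thus Lemma 2 gives $\dim K_J=2n-|J|-\alpha^0(F_{12}^J)$. Substitution in (6) proves the remaining claims. ∎

**Theorem 1.** *Suppose that Assumption 1 holds and the rank vector is not hard. Then $\mathbf\Omega$ is finitely completable if and only if (1) holds, with $\alpha$ given by (4) and, when $\nu\ge1$, $\beta$ given by (5). This can be decided in deterministic polynomial time, even when the ranks are part of the input.*

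*Proof.* Either $\nu=0$, or Lemma 3 applies after relabeling. The criterion follows from Lemmas 1–3. Apply Fact 3 first to evaluate $\alpha$ and $\alpha^0$, then $\gamma$, then $\beta$, and finally to minimize the submodular left side of (1). At most four polynomial-time procedures are nested. ∎

**Remark 1.** For two views, put $r_1'=r-r_2$, $r_2'=r-r_1$ and $r'=r_1+r_2-r$, as in [1]. Under Assumption 1, the correct condition is
$$r_1'\alpha(F_1)+r_2'\alpha(F_2)+r'\alpha(F)+|E\setminus F|\ \ge\ r_1'(n-r_1)+r_2'(n-r_2)+r'(n-r')$$
for all $F\subseteq E$. The count in [1] uses $(g(F)-r')^+$ for the shared part, which is only an upper bound on $\alpha(F)$. In Example 1, the choice $F=E$ gives $2<3$.

## IV. A Lower Bound for Finite and Unique Completability

We first encode a symbolic matrix by points on lines of generic direction. We then express these incidences through a relation space, and finally convert the relation space into a sampling pattern.

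### A. Arithmetic with Generic Lines

There are two ways to have $w\ge2$: two different pairs of views intersect, or one pair shares a plane. They lead to two kinds of linear systems.

**Definition 2.** A *grid system* has real unknowns $x_1,\dots,x_p,y_1,\dots,y_q$, constants $x_0=y_0=0$, and a list of *lines*. Each line is a nonempty set of index pairs $(k,l)$ and has its own generic slope $t$. It requires $y_l-tx_k$ to take the same value on all its pairs.

A *paired system* has unknown points $f_1,\dots,f_p\in\mathbb R^2$, the constant $f_0=0$, and a list of *directions*. Each direction consists of two nonempty sets of points and has its own generic linear functional. It requires that functional to be constant on each of the two sets separately.

The *nullity* of either system is the dimension of its solution space.

**Lemma 4.** *From $\mathbf M(\sigma)$ one can construct in polynomial time a grid system whose nullity is the corank of $\mathbf M(\sigma)$ over $\mathbb Q(\sigma)$.*

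*Proof.* A line is the graph of a map $\varphi(x)=tx+\eta$ with an unknown intercept $\eta$. Placing $(k,l)$ on it imposes $y_l=\varphi(x_k)$. We may therefore apply $\varphi$ to any number of $x$-unknowns and $\varphi^{-1}$ to any number of $y$-unknowns. Placing $(0,0)$ on the line forces $\eta=0$.

*Multiplication.* Create lines through $(0,0)$ with slopes $u,v,t_1,\dots,t_N$. The equations $y=t_kx$ and $y=ux'$ impose $x'=\sigma_kx$, where $\sigma_k:=t_k/u$. These multipliers are generic and can be reused freely.

*Addition.* Create a new line $\varphi(x)=tx+\eta$. Using five new intermediate unknowns, apply in order $\varphi$, division by $v$, multiplication by $u$, $\varphi^{-1}$, multiplication by $v$, and division by $u$. These steps alternate between $x$- and $y$-unknowns. Their composition is
$$x\longmapsto\frac vu\cdot\frac{(u/v)(tx+\eta)-\eta}{t}=x+\frac{u-v}{ut}\,\eta .$$
Use this chain twice with the same line $\varphi$, once from $x_0$ to $x'$ and once from $x$ to $x''$. The first use determines $\eta$, and the second then says that $x''=x+x'$. All intermediate unknowns are uniquely determined, and no other condition is imposed.

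Now introduce an $x$-unknown for each entry of a vector $\xi$. Write each equation of $\mathbf M(\sigma)\xi=0$ as an equality of two sums with nonnegative integer coefficients. Evaluate the sums by the two operations above, using repeated doubling for the coefficients. Equate them by an addition with $x_0$. The construction has polynomial size, and its solutions correspond bijectively and linearly to $\ker\mathbf M(\sigma)$. ∎

A paired system can use each direction on only two lines. The next lemma shows that this is enough.

**Lemma 5.** *Every grid system can be converted in polynomial time into a paired system of the same nullity.*

*Proof.* Use two directions to define two axes through $f_0$. For each, the first set consists of $f_0$ and all points declared to lie on that axis, and the second set is $\{f_0\}$. Take their functionals as coordinates $X,Y$. The other functionals remain generic in these coordinates. Represent $x_k$ by the point $(x_k,0)$ and $y_l$ by $(0,y_l)$.

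*Midpoints.* Let $A,B,C$ be points on the $X$-axis. Add four points $A',B',G,G'$ and four directions:

| Direction | First set | Second set |
|---|---|---|
| 1 | $A,A'$ | $B,B'$ |
| 2 | $C,A',B'$ | $G,G'$ |
| 3 | $A',G$ | $C,G'$ |
| 4 | $C,G$ | $B',G'$ |

Let $v_k$ span the kernel of the $k$-th functional, scaled so that $v_2=v_3+v_4$. Translate $C$ to the origin, and write $A=(a,0)$ and $B=(b,0)$. Direction 1 and the first set of direction 2 give
$$A'=\kappa a\,v_2,\qquad B'=\kappa b\,v_2$$
with the same $\kappa\ne0$. Directions 3 and 4 give $G=\kappa a\,v_4$ and $G'=\kappa b\,v_3$. The only remaining condition is that $G-G'$ be parallel to $v_3+v_4$, which means $a+b=0$.

Thus the configuration imposes exactly $A+B=2C$ and determines its new points uniquely. It uses no line parallel to an axis, so it can be repeated any number of times.

*Addition.* With a new point $C$ on the $X$-axis, the conditions $A+B=2C$ and $A''+f_0=2C$ impose $A''=A+B$.

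*Coordinates.* For each pair $(k,l)$, add a point $f_{kl}=(X,Y)$. Take a new direction, with functional proportional to $X+\tau Y$. Its two lines project $f_{kl}$ and $(0,y_l)$ onto two new points of the $X$-axis, with coordinates $X+\tau Y$ and $\tau y_l$. By an addition, impose
$$X+\tau Y=x_k+\tau y_l.$$
Repeat this with a second new direction. The two equations say exactly that $f_{kl}=(x_k,y_l)$.

Finally, replace each line of the grid system by a new direction. Its first set consists of the corresponding points $f_{kl}$, and its second set is $\{f_0\}$. The two solution spaces are then isomorphic. ∎

### B. From Lines to Sampling Patterns

A *block system* assigns to each view $i$ a nonempty list of row sets, called *blocks*, each with more than $r_i$ rows. Put
$$Z_i=\{z\in\mathbb R^n:\ z|_B\in S_i|_B\text{ for every block }B\text{ of view }i\}.$$
Since $S_i\subseteq Z_i$, we have $R(S)\subseteq R(Z)$. The *excess* of the system is the generic value of $\dim R(Z)-\delta$.

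**Lemma 6.** *Fix a hard rank vector. From $\mathbf M(\sigma)$ one can construct in polynomial time a block system whose excess is the corank of $\mathbf M(\sigma)$.*

*Proof.* We specify each row by listing all blocks that contain it. Every row will lie in blocks of at least two views.

For $z\in R(Z)$ and a block $B$ of view $i$, let $f(B)$ be the unique vector of $S_i$ that agrees with $z_i$ on $B$. This identifies $R(Z)$ with the families $(f(B))$ that satisfy two conditions at every row $j$:

1. Blocks of the same view that contain $j$ have the same value $f(B)(j)$.
2. If $j$ lies in blocks of all three views, the three values sum to zero.

Indeed, at a row covered by only two views, the entry of the third vector is otherwise unconstrained and is determined by $z_1+z_2+z_3=0$.

To *tie* three blocks $B^1,B^2,B^3$, one from each view, create $r$ rows that lie in exactly these blocks. A vector in $S$ is determined by $r$ entries, so these rows impose exactly
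$$f(B^1)+f(B^2)+f(B^3)=0.$$
Every block will belong to a tie, and so will have at least $r>r_i$ rows.

Designate one tied triple as the *ground*. Evaluation on it is a linear map $R(Z)\to R(S)$ that is the identity on $R(S)$. The excess is therefore the dimension of the space of families that vanish on the ground, and we consider only those families. Since $\nu\ge1$, we have $w_{123}=0$, so $S_i\cap S_j=\operatorname{span}\mathbf V_{ij}$. After relabeling, one of two cases holds.

*Case 1: $w_{12}=w_{13}=1$.* Take the grid system of Lemma 4. For $0\le k\le p$ and $0\le l\le q$, create blocks $B^1_{kl}$, $B^2_k$ and $B^3_l$ in views 1, 2 and 3. Tie every triple $(B^1_{kl},B^2_k,B^3_l)$, and let $k=l=0$ be the ground.

The ties with $l=0$ put $f(B_k^2)$ in $S_1\cap S_2$. Those with $k=0$ put $f(B^3_l)$ in $S_1\cap S_3$. Hence the general solution of all the ties is
$$f(B^2_k)=-x_k\mathbf V_{12},\qquad f(B^3_l)=-y_l\mathbf V_{13},\qquad f(B^1_{kl})=x_k\mathbf V_{12}+y_l\mathbf V_{13},$$
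with $x_0=y_0=0$.

For each line, create a row $j$ that lies in $B^2_0$ and in the blocks $B^1_{kl}$ for the pairs on that line. It requires $x_k\mathbf V_{12}(j)+y_l\mathbf V_{13}(j)$ to be constant on these pairs. The slopes $-\mathbf V_{12}(j)/\mathbf V_{13}(j)$ are jointly generic, so we obtain exactly the grid system.

*Case 2: $w_{12}\ge2$.* Take the paired system given by Lemmas 4 and 5. Create one block $B^3$, and blocks $B^1_k,B^2_k$ for each point $f_k$. Tie every triple $(B^1_k,B^2_k,B^3)$, and let $k=0$ be the ground. The ties say that
$$f(B^1_k)=-f(B^2_k)\in S_1\cap S_2.$$
Add $w_{12}-2$ rows that lie in $B^3$ and in all the $B^1_k$. They force every $f(B^1_k)$ to vanish on those rows. Thus $f(B^1_k)=\mathbf V_{12}\mathbf Nf_k$ with $f_k\in\mathbb R^2$, where the rank-two matrix $\mathbf N$ depends only on those rows of $\mathbf V_{12}$.

For each direction, create a row $j$ that lies in $B^1_k$ for the points in its first set and in $B^2_k$ for those in its second set. It requires the functional $\mathbf V_{12}(j,:)\mathbf N$ to be constant on each set. These functionals are jointly generic, so we obtain exactly the paired system. ∎

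The next construction repeats column supports in order to reveal projections of a subspace, a device also used in [5].

**Lemma 7.** *Suppose that $\nu\ge1$. From a block system one can construct in polynomial time a pattern with exactly $r_i+1$ samples in every column of view $i$. The pattern is uniquely completable if the excess is zero, and infinitely completable otherwise.*

*Proof.* In each block $B$ of view $i$, fix a set $B^\circ$ of $r_i$ rows. For every $j\in B\setminus B^\circ$, create $r_i$ columns of view $i$ sampled on $B^\circ\cup\{j\}$. Call these the *block columns*, and let $F$ be their set. The normals $a_e$, $e\in F_i$, span $Z_i^\perp$.

Put $h_i=n-r_i-\alpha(F_i)$. The normals on the sets $\{1,\dots,r_i,j\}$, $j>r_i$, form a basis of $S_i^\perp$. Using (4), greedily choose $h_i$ of these sets whose normals, together with $Z_i^\perp$, span $S_i^\perp$. Add $b_i$ columns of view $i$ on each chosen set. This completes the pattern.

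Suppose that the excess is $\varepsilon>0$. Then
$$\beta(F)=2n-\delta-\varepsilon,\qquad\alpha(F_i)=n-r_i-h_i,\qquad |E\setminus F|=\sum_ib_ih_i,$$
and $\alpha(F_I)\le n-s_I$ for all $I$. The left side of (1) is at most $D-\nu\varepsilon<D$. By Lemma 1, there are infinitely many completions.

Suppose that the excess is zero, and let $S_i'$ be the column spaces of any completion. The $r_i$ block columns sampled on a set $\omega$ span $S_i|_\omega$. Since $\dim S_i'=r_i$, we get $S_i'|_\omega=S_i|_\omega$. Thus $S_i'\subseteq Z_i$, and
$$R(S')\subseteq R(Z)=R(S).$$
Both ends have dimension $\delta$, so they are equal. Taking $i$-th components shows that $S_i'$ contains $S_i\cap(S_j+S_k)$, which has codimension $b_i$ in $S_i$.

For each chosen set $\omega$, this subspace and the $b_i$ added columns of $\mathbf U_i$ span $S_i$. Hence $S_i'|_\omega=S_i|_\omega$ for these sets too. It follows that $S_i'$ is orthogonal to a spanning set of $S_i^\perp$, so $S_i'=S_i$. Every column is now determined by its samples. ∎

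**Theorem 2.** *Fix a hard rank vector. Deciding finite completability under Assumption 1 is equivalent to Edmonds' problem under deterministic polynomial-time many-one reductions. Moreover, from $\mathbf M(\sigma)$ one can construct in polynomial time a pattern with exactly $r_i+1$ samples per column of view $i$ such that:*

*(i) if $\det\mathbf M(\sigma)\not\equiv0$, generic $\mathbf U$ has exactly one completion;*

*(ii) if $\det\mathbf M(\sigma)\equiv0$, generic $\mathbf U$ has infinitely many completions.*

*Proof.* Lemmas 6 and 7 give (i) and (ii).

For the reverse reduction, let $\mathbf J$ be the $p\times q$ Jacobian of the sampled entries with respect to $(\mathbf V,\mathbf T_1,\mathbf T_2,\mathbf T_3)$. Its entries are integer linear forms in these parameters. By the proof of Lemma 1, finite completability means that $\operatorname{rank}\mathbf J\ge k$, where $k=D+\sum_ir_im_i$. If $k>\min\{p,q\}$, output the zero matrix. Otherwise output
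$$\begin{bmatrix}\mathbf J&\mathbf X\\ \mathbf Y&\mathbf 0\end{bmatrix},$$
where $\mathbf X$ and $\mathbf Y$ consist of new variables and have sizes $p\times(p-k)$ and $(q-k)\times q$. This matrix is nonsingular exactly when $\mathbf J$ induces an isomorphism from $\ker\mathbf Y$ to the cokernel of $\mathbf X$. For generic $\mathbf X,\mathbf Y$, this happens exactly when $\operatorname{rank}\mathbf J\ge k$. ∎

**Remark 2.** For a hard rank vector, consider any polynomial-time test that accepts all uniquely completable patterns and rejects all infinitely completable ones. By Theorem 2, it would solve Edmonds' problem. Likewise, suppose that infinite completability always had a short, efficiently checkable witness, such as a violated counting inequality. Then every identically zero symbolic determinant would have one.

## V. Comparison of the Two Regimes

The table lists some small cases. The two hard vectors with $r=4$ are, up to relabeling, the only ones with $r\le4$. For equal ranks $r_i=q$, Definition 1 reduces to $3q/2<r<2q$. Thus the difficulty is not monotone in the total rank.

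| $(r_1,r_2,r_3;r)$ | $\nu$ | $w$ | Finite completability under Assumption 1 |
|---|---|---|---|
| $(r_1,r_2,0;r)$ | 0 | $r_1+r_2-r$ | counting |
| $(2,2,1;3)$ | 1 | 1 | counting |
| $(3,2,2;4)$, $(3,3,1;4)$ | 1 | 2 | Edmonds' problem |
| $(3,3,3;4)$ | 0 | 6 | counting |
| $(3,3,3;5)$ | 1 | 3 | Edmonds' problem |
| $(3,3,3;6)$ | 3 | 0 | counting |

We turn to Problem (iii). The *$d$-fold enlargement* of a block system replaces each row by $d$ rows lying in the same blocks, and multiplies all ranks by $d$. Consider the pattern formed by the block columns alone. Its repeated columns span each $\Lambda_e$, so it is finitely completable exactly when (1) holds for $F=E$.

If $\nu=0$, this says that $\alpha(E_I)=n-s_I$ whenever $b_I>0$. Lemma 2, applied directly to the blocks, shows that enlargement multiplies both sides by $d$. In particular, enlargement never changes the answer for one or two views. For three views it can.

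**Proposition 1.** *There is a block system on $83$ rows with ranks $(3,3,3;5)$ whose block columns form an infinitely completable pattern, while those of its $d$-fold enlargement form a uniquely completable pattern for every $d\ge2$.*

The proof is in the Appendix. Consequently, no criterion that is invariant under enlargement can characterize finite completability for all three-view block systems. This rules out every Boolean combination of homogeneous inequalities in the ranks and in the sizes of unions and intersections of blocks.

## VI. Conclusions

For generic data with up to three views and at most one surplus sample per column, we have classified finite completability for every rank vector. It is equivalent to Edmonds' problem when $\nu\ge1$ and $w\ge2$. Otherwise, an explicit counting condition decides it in polynomial time. In this regime, the approach of [1] therefore succeeds for two views once the count is corrected, and meets a general algebraic obstruction at three. We have not classified denser patterns or data with four or more views, and for the ranks that are not hard we have characterized only finite completability.

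## Appendix: Proof of Proposition 1

Take the grid system with $p=q=3$ and the three lines
$$\{(0,0),(1,1),(3,2)\},\qquad\{(0,0),(2,1),(3,3)\},\qquad\{(0,0),(2,2),(1,3)\}.$$
This is a form of the Pappus configuration, whose closure classically expresses commutativity. Apply the construction in Case 1 of Lemma 6. There are $16$ ties of five rows each and three further rows, so $n=83$.

In the $d$-fold enlargement, each tie has $5d=r$ rows. The matrices $\mathbf V_{12}$ and $\mathbf V_{13}$ have $d$ columns, $\nu=d$, and $b_1=b_2=b_3=0$. The argument of Case 1 applies with $x_k,y_l\in\mathbb R^d$. A line with row set $J$ now has the matrix slope $-\mathbf V_{13}(J,:)^{-1}\mathbf V_{12}(J,:)$. Thus the excess is the nullity of
$$y_1=\mathbf C_1x_1=\mathbf C_2x_2,\qquad y_2=\mathbf C_3x_2=\mathbf C_1x_3,\qquad y_3=\mathbf C_2x_3=\mathbf C_3x_1$$
for generic $d\times d$ matrices $\mathbf C_1,\mathbf C_2,\mathbf C_3$. Elimination leaves
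$$\big(\mathbf C_2\mathbf C_1^{-1}\mathbf C_3\mathbf C_2^{-1}\mathbf C_1-\mathbf C_3\big)x_1=0.$$

For $d=1$ the coefficient vanishes, so the excess is one. For $d\ge2$, take $\mathbf C_1=\mathbf I$, $\mathbf C_2=\operatorname{diag}(1,\dots,d)$, and $\mathbf C_3$ the cyclic shift. The coefficient becomes $(\mathbf C_2\mathbf C_3-\mathbf C_3\mathbf C_2)\mathbf C_2^{-1}$, a cyclic shift with nonzero weights. It is invertible at this point and hence generically, so the excess is zero. Since all $b_i$ vanish, the pattern of Lemma 7 consists of the block columns alone, and that lemma completes the proof. ∎
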